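\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{cpf}
{\begin{trivlist} \item[] {\em Proof of claim. }}
{$\hfill\diamond$ \end{trivlist}}

\begin{document}

\begin{frontmatter}

\title{Rows versus Rounds: the Typical Strength of the $k$-aggregation Closure on Large Curved Covering Sets in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhu showed that the $k$-aggregation closure turns every covering set into a polyhedron. We study how much of the integrality gap this closure removes. Let $Q \subseteq \R^n_+$ be a covering set. Draw the objective from a density, and assume that it is almost surely minimized at a point where $Q$ has positive curvature. For all sufficiently large dilates of $Q$, with probability tending to one as $n\to\infty$, the fraction of the gap closed by $r$ rounds is
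$$\min\big\{1,\ r\big(k^{2/n}-1+O(n^{-1/2}\ln n)\big)\big\}.$$
In this setting a fixed number $r$ of rounds reaches the exact integer optimum at the threshold $k=(1+1/r+o(1))^{n/2}$. For one round this is, to exponential order, the square root of Doignon's worst-case bound. The proof reduces the problem to a paraboloid and a random lattice, and then counts lattice points in balls.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Most general-purpose cutting-planes are obtained by relaxing the feasible region to a few valid inequalities and exploiting the integer hull of that relaxation. Such a method can be strengthened in two ways: by keeping more rows in each relaxation, or by applying more rounds. This paper determines the rate of exchange between rows and rounds for a broad class of convex integer programs with random objectives.

A \emph{covering set} is a non-empty set $Q=\{x\in\R^n_+ \mid \alpha^i\cdot x\ge \beta_i\ \forall i\in I\}$, where $\alpha^i\in\R^n_+$, $\beta_i\ge0$, and $I$ may be infinite \cite{bodur,zhu}. Throughout, $n\ge2$ and $d:=n-1$. Every covering set is the epigraph of a closed convex function $f:\R^d\to[0,\infty]$. By Alexandrov's theorem, at almost every interior point $a$ of its domain there are a vector $p(a)$ and a positive semidefinite matrix $A(a)$ with
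\begin{equation}\label{eq:taylor}
f(a+v)=f(a)+p(a)\cdot v+\tfrac12\, v\cdot A(a)v+o(|v|^2).
\end{equation}
Let $\mathcal R$ be the set of points $a$ at which \eqref{eq:taylor} holds with $A(a)$ positive definite.

\begin{definition}
A random vector $c\in\R^n_+$ is a \textbf{curved random objective} for $Q$ if it has a density and, almost surely, $c\cdot x$ is minimized over $Q$ at a point $(a,f(a))$ with $a\in\mathcal R$.
\end{definition}

For the covering sets given by $x_1\cdots x_n\ge1$ or by $\sum_i\sqrt{x_i}\ge1$, every density on $\R^n_+$ qualifies. For a polyhedron none does.

We consider the integer program $\min\{c\cdot x\mid x\in tQ\cap\Z^n\}$ for large $t$. Our first result says that, near its continuous optimum, this program has a limit which depends only on $n$. A \emph{grid} is a translate of a full-rank lattice. Let $\omega_n$ be the volume of the unit ball in $\R^n$, and let $X$ be the space of grids of covolume $\omega_n$. Let $\mu$ be the probability measure on $X$ that is invariant under all affine maps of determinant one.

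\begin{theorem}\label{theo:local}
Let $c$ be a curved random objective for a covering set $Q\subseteq\R^n_+$. There are invertible affine maps $T_t$ of $\R^n$, depending measurably on $c$, with the following properties as $t\to\infty$. The first three hold almost surely.
\begin{enumerate}
\item[(i)] $T_t(tQ)=\{(y,nz)\in\R^d\times\R\mid z\ge g_t(y)\}$, where $g_t$ is closed and convex, and $g_t(y)\to|y|^2$ uniformly on bounded sets.
\item[(ii)] The last coordinate of $T_t(x)$ is a positive multiple of $c\cdot x-\min_{x'\in tQ}c\cdot x'$.
\item[(iii)] $T_t(\R^n_+)$ eventually contains any given bounded set.
\item[(iv)] $T_t(\Z^n)\in X$, and its distribution converges weakly to $\mu$.
\end{enumerate}
\end{theorem}

The scaling behind these maps is the one found for integer hulls of smooth bodies by B\'ar\'any and Larman \cite{baranylarman} and by Hong Ngoc and Reitzner \cite{ngoc}. The proof of (iv) adapts the method that Elkies and McMullen \cite{elkies} introduced for the sequence $\sqrt m \bmod 1$.

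\subsection{Strength of the $k$-aggregation Closure}

For a convex set $S\subseteq\R^n_+$, the \emph{$k$-aggregation closure} is
\begin{equation}\label{eq:closure}
\A_k(S):=\bigcap_{H^1,\dots,H^k\supseteq S}\conv\big(\Z^n\cap\R^n_+\cap H^1\cap\dots\cap H^k\big),
\end{equation}
where the $H^j$ range over closed half-spaces. It implies every cut that follows from $k$ valid inequalities, non-negativity and integrality. We write $\A_k^r$ for $r$ rounds of this operation.

Bodur, Del Pia, Dey, Molinaro and Pokutta \cite{bodur} introduced the closure for polyhedra, and the general definition is due to Del Pia, Gijswijt, Linderoth and Zhu \cite{delpia}. Polyhedrality was proved for packing sets in \cite{delpia}, for packing and covering polyhedra by Pashkovich, Poirrier and Pulyassary \cite{pashkovich}, and for all covering sets by Zhu \cite{zhu}. Basu and Jiang \cite{basujiang} studied the analogous closure without non-negativity.

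The strength of the closure has been studied for polyhedra, through worst-case ratios of optimal values and rank bounds derived from them \cite{bodur,dey}. Such ratios tend to one under dilation, so they do not measure how much of the gap is closed on $tQ$. Probabilistic analyses exist for other closures, such as the split and triangle closures \cite{bcm}. Two classical facts frame our question. For a rational polyhedron with a unique, non-degenerate optimal vertex, one round with $n$ rows gives the integer optimum when $t$ is large \cite{gomory}. For any covering set and any positive objective, one round with $2^n-1$ rows gives it, by Doignon's theorem \cite{doignon}.

Define the \emph{fraction of the gap closed} by
$$
\rho_{k,r}:=\frac{\min\{c\cdot x\mid x\in\A_k^r(tQ)\}-\min\{c\cdot x\mid x\in tQ\}}
{\min\{c\cdot x\mid x\in tQ\cap\Z^n\}-\min\{c\cdot x\mid x\in tQ\}}\in[0,1],
$$
with $0/0:=1$. Thus $\rho_{k,r}=1$ means that $r$ rounds give the exact integer optimum. The following is our main theorem.

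\begin{theorem}\label{theo:main}
There are an absolute constant $C$ and a sequence $\varepsilon_n\to0$ with the following property. Let $c$ be a curved random objective for a covering set $Q\subseteq\R^n_+$, let $k\ge1$, and put $\Delta:=n^{-1/2}\ln n$. If $t$ is sufficiently large in terms of $Q$, $k$ and the distribution of $c$, then with probability at least $1-\varepsilon_n$ the following hold for every $r\ge1$.
\begin{enumerate}
\item[(i)] $\min\{1,\ r(k^{2/n}-1-\Delta)\}\ \le\ \rho_{k,r}\ \le\ r(k^{2/n}-1+\Delta)$.
\item[(ii)] $\rho_{k,r}\le Cr\ln(2k)/n$. If $k\ge n^C$, then also $\rho_{k,r}\ge\frac14\min\{1,\ r\ln k/n\}$.
\end{enumerate}
\end{theorem}

Part (i) is asymptotically exact when $\ln k$ grows faster than $\sqrt n\ln n$. Part (ii) gives the order of magnitude for all $k\ge n^C$.

Let $r^*$ be the least $r$ with $\rho_{k,r}=1$, and put $\kappa:=k^{2/n}-1$. When $\kappa>\Delta$, part (i) gives $\lceil1/(\kappa+\Delta)\rceil\le r^*\le\lceil1/(\kappa-\Delta)\rceil$. Together with part (ii), this yields the next statement.

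\begin{corollary}\label{coro:rank}
For each $n$ take $Q$, $c$, $k$ and a sufficiently large $t$ as in Theorem~\ref{theo:main}. The following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] Fix $r\ge1$ and $\gamma>1$, and let $k=\lceil\gamma^{n/2}\rceil$. Then $r^*\le r$ if $\gamma>1+1/r$, and $r^*>r$ if $\gamma<1+1/r$.
\item[(b)] If $\ln k/(\sqrt n\ln n)\to\infty$ and $\ln k/n\to0$, then $r^*=(1+o(1))\,n/(2\ln k)$.
\item[(c)] For any choice of $k$, $r^*\ge n/(C\ln(2k))$.
\end{enumerate}
\end{corollary}

So the threshold for one round is $2^{n/2+o(n)}$ rows. The same quantity appears, under the Gaussian heuristic, in work on approximate Voronoi cells of lattices \cite{laarhoven}.

Here is the reason for the formula. In the coordinates of Theorem~\ref{theo:local}, a cap of depth $h$ of the paraboloid holds roughly $h^{n/2}$ grid points, so the gap is about $1$. To deepen a cut by $\varphi$, one must discard the roughly $(1+\varphi)^{n/2}$ grid points in a cap of depth $1+\varphi$ of a lowered paraboloid. Each available row removes from that paraboloid only a cap of depth $1$, which holds few points. This forces $k\gtrsim(1+\varphi)^{n/2}$, and we show that so many rows also suffice.

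In Sect.~\ref{sec:local} we prove Theorem~\ref{theo:local} and collect the properties of a random grid that we need. In Sect.~\ref{sec:closure} we use these properties to prove Theorem~\ref{theo:main}.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(o,R)$ for the closed ball with center $o$ and radius $R$, $e^i$ for the $i$-th unit vector, and $\proj_W$ for the orthogonal projection onto a subspace $W$. From Sect.~\ref{sec:grid} on, $n$ exceeds a large absolute constant, all implied constants are absolute, and points of $\R^n$ are written as $x=(y,nz)$ with $y\in\R^d$ and $z\in\R$. For smaller $n$ we take $\varepsilon_n=1$.

\section{Local Model for a Curved Covering Set}\label{sec:local}

\subsection{Proof of Theorem~\ref{theo:local}}

Let $G=\mathrm{SL}_n(\R)\ltimes\R^n$. Let $X_1$ be the space of grids of covolume one, and $X_0$ the space of lattices of covolume one. Denote their invariant probability measures by $\mu_1$ and $\mu_0$. The map $\pi:X_1\to X_0$ that sends a grid to its lattice is proper, since its fibers are tori. For a positive definite matrix $A$ and $v\in\R^d$, define $U_A(v)\in G$ by
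$$U_A(v)(y,\zeta):=\big(y-v,\ \zeta-Av\cdot y+\tfrac12\,v\cdot Av\big).$$
These maps are unipotent and satisfy $U_A(v)U_A(v')=U_A(v+v')$.

\begin{lemma}\label{lem:rigid}
Let $\nu$ be a probability measure on $X_1$ that is invariant under $U:=\{U_A(se^1)\mid s\in\R\}$ and satisfies $\pi_*\nu=\mu_0$. Then $\nu=\mu_1$.
\end{lemma}

\begin{proof}
The linear parts of $U$ form a non-trivial unipotent group, which acts ergodically on $(X_0,\mu_0)$ by Moore's theorem \cite{moore}. Hence almost every ergodic component of $\nu$ also projects to $\mu_0$, and we may assume that $\nu$ is ergodic.

Ratner's theorem \cite{ratner} states that an ergodic invariant probability measure of a unipotent one-parameter group is carried by a single orbit of the stabilizer $L\subseteq G$ of that measure. The projection of this orbit has full $\mu_0$-measure. Therefore the Lie algebra $\mathfrak l$ of $L$ projects onto $\mathfrak{sl}_n$. It follows that $\mathfrak l\cap\R^n$ is invariant under $\mathfrak{sl}_n$, so it is $\{0\}$ or $\R^n$.

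In the first case $\mathfrak l$ is the graph of a cocycle $\mathfrak{sl}_n\to\R^n$. By Whitehead's lemma this cocycle is a coboundary, which means that the identity component of $L$ fixes a point of $\R^n$. This is impossible, because that component contains $U_A(e^1)$, which moves every point. So $\mathfrak l$ contains $\R^n$. Then $L=G$ and $\nu=\mu_1$.
\end{proof}

We also use the equidistribution of expanding horospheres.

\begin{lemma}[see {\cite[Sect.~5]{marklof}}]\label{lem:horo}
Let $N(p)(y,\zeta):=(y,\zeta-p\cdot y)$ and $D_s(y,\zeta):=(s^{-1}y,s^d\zeta)$. For every $h\in L^1(\R^d)$ and $F\in C_c(X_0)$,
$$\lim_{s\to\infty}\int h(p)\,F(D_sN(p)\Z^n)\,dp=\int h(p)\,dp\int F\,d\mu_0 .$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:local}]
For a convex function, \eqref{eq:taylor} implies
\begin{equation}\label{eq:gradient}
p(a+v)=p(a)+A(a)v+o(|v|),
\end{equation}
where $p$ denotes the gradient of $f$ wherever it exists \cite[Ch.~13]{rockafellar}. The map $p$ is injective on $\mathcal R$. By the area formula \cite[3.1.8 and 3.2.3]{federer}, $\vol p(E)=\int_E\det A(a)\,da$ for Borel sets $E\subseteq\mathcal R$. So $p|_{\mathcal R}$ and its inverse both preserve null sets.

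The minimizer $(a,f(a))$ of $c$ satisfies $p(a)=-(c_1,\dots,c_d)/c_n$. This vector has a density, and hence so does $a$. Moreover all coordinates of $(a,f(a))$ are positive. Indeed, $a$ is interior to the domain of $f$, and $f(a)=0$ would force $f=0$ on $a+\R^d_+$, contradicting $a\in\mathcal R$.

Put $\tau:=t^{-n/(n+1)}$. Whenever $f$ is differentiable at $a$, define
$$S_{t,a}(x',x_n):=\Big(\frac{x'-ta}{t\tau},\ \frac{x_n-tf(a)-p(a)\cdot(x'-ta)}{t\tau^2}\Big).$$
The linear part of this map is $D_{t\tau}N(p(a))$, so $\Lambda_t(a):=S_{t,a}(\Z^n)$ belongs to $X_1$. The image of $tQ$ is the epigraph of
$$y\mapsto\tau^{-2}\big(f(a+\tau y)-f(a)-\tau p(a)\cdot y\big).$$
For $a\in\mathcal R$ this function tends to $\frac12y\cdot A(a)y$ uniformly on bounded sets. Let
$$M(a)(y,\zeta):=\big((\beta A(a)/2)^{1/2}y,\ n\beta\zeta\big),$$
with $\beta>0$ chosen so that $\det M(a)=\omega_n$, and set $T_t:=M(a)S_{t,a}$. Properties (i) and (ii) are now immediate. Property (iii) holds because $T_t^{-1}(x)=t(a,f(a))+o(t)$ uniformly for bounded $x$.

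It remains to prove (iv). Take any sequence $t_i\to\infty$. We use the compactness of Young measures \cite{ball}, that is, weak-$*$ compactness in the dual of $L^1(\mathcal R;C_0(X_1))$. After passing to a subsequence, there are measures $\nu_a$ on $X_1$ of mass at most one such that
\begin{equation}\label{eq:young}
\int_{\mathcal R}h(a)\,\Phi(a,\Lambda_{t_i}(a))\,da\ \to\ \int_{\mathcal R}h(a)\int\Phi(a,\Lambda)\,d\nu_a(\Lambda)\,da .
\end{equation}
This holds for all $h\in L^1(\mathcal R)$ and all bounded $\Phi$ that are measurable in $a$ and belong to $C_0(X_1)$ as functions of $\Lambda$.

\begin{claim}
$\nu_a=\mu_1$ for almost every $a\in\mathcal R$.
\end{claim}

\begin{cpf}
First take $\Phi=F\circ\pi$ with $F\in C_c(X_0)$. Change variables from $a$ to $p(a)$ and apply Lemma~\ref{lem:horo}. Letting $F$ run through a countable dense set, we get $\pi_*\nu_a=\mu_0$ for almost every $a$. In particular $\nu_a$ is a probability measure.

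Next fix $v\in\R^d$ and $F\in C_c(X_1)$, and let $t$ run through the $t_i$. For almost every $a\in\mathcal R$, the function $f$ is differentiable at $a+\tau v$ for all large $i$. The map $S_{t,a+\tau v}S_{t,a}^{-1}$ sends $(y,\zeta)$ to
$$\Big(y-v,\ \zeta-\frac{p(a+\tau v)-p(a)}{\tau}\cdot(y-v)-\frac{f(a+\tau v)-f(a)-\tau p(a)\cdot v}{\tau^2}\Big).$$
By \eqref{eq:taylor} and \eqref{eq:gradient} it converges to $U_{A(a)}(v)$. Since $F$ is uniformly continuous,
$$F(\Lambda_t(a+\tau v))-F\big(U_{A(a)}(v)\Lambda_t(a)\big)\to0\quad\text{for almost every }a\in\mathcal R.$$
Extend $h$ and $F(\Lambda_t(\cdot))$ by zero where they are undefined. Continuity of translation in $L^1$ gives
$$\int h(a)\big[F(\Lambda_t(a+\tau v))-F(\Lambda_t(a))\big]\,da\to0 .$$
By dominated convergence and \eqref{eq:young}, we obtain $\int F(U_{A(a)}(v)\Lambda)\,d\nu_a=\int F\,d\nu_a$ for almost every $a$. Let $v$ and $F$ run through countable dense sets. Then almost every $\nu_a$ is invariant under all $U_{A(a)}(v)$, and Lemma~\ref{lem:rigid} applies.
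\end{cpf}

Finally, apply \eqref{eq:young} with $h$ the density of $a$ and $\Phi(a,\Lambda)=F(M(a)\Lambda)$, where $F\in C_c(X)$. Since $M(a)$ carries $\mu_1$ to $\mu$, the limit is $\int F\,d\mu$. The sequence $t_i$ was arbitrary, so (iv) follows.
\end{proof}

\subsection{Grid Points in Balls}\label{sec:grid}

The main fact that we need about random lattices is the following case of the smooth covering theorem of Ordentlich, Regev and Weiss.

\begin{theorem}[\cite{orw}]\label{theo:orw}
There is a sequence $\varepsilon'_n\to0$ with the following property. Let $E\subseteq\R^n$ be a convex body with $\vol E\ge n^4$. With probability at least $1-\varepsilon'_n$, a $\mu_0$-random lattice has between $\frac12\vol E$ and $\frac32\vol E$ points in every translate of $E$.
\end{theorem}

Fix an integer $k$ with $1\le k\le3^{n/2}$, and put
$$\lambda_0:=n^{4/n},\quad \lambda_1:=n^{5/n},\quad \lambda:=(kn^5)^{1/n},\quad \eta:=6/\sqrt n,\quad \lambda':=\sqrt{\lambda^2-\eta^2}.$$
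Then $1\le\lambda\le2$ and $\lambda^2=k^{2/n}+O(\ln n/n)$. Since $(\lambda')^n=\lambda^n(1-\eta^2/\lambda^2)^{n/2}$, we also have
\begin{equation}\label{eq:lambda}
n^4\le e^{-19}\lambda^n\le(\lambda')^n\le e^{-9/2}\lambda^n\le\lambda^n/32 .
\end{equation}

\begin{definition}
A grid $\Lambda\in X$ is \textbf{good} (for $k$) if:
\begin{enumerate}
\item[(G1)] for $R\in\{\lambda_0,\lambda'\}$, every closed ball of radius $R$ contains at most $2R^n$ points of $\Lambda$;
\item[(G2)] for $R\in\{\lambda_1,\lambda\}$, every open ball of radius $R$ contains at least $R^n/4$ points of $\Lambda$;
\item[(G3)] no point $(y,nz)\in\Lambda$ satisfies both $|y|^2\le1-n^{-1/2}$ and $|z|\le1$;
\item[(G4)] every non-zero vector in the dual of the lattice of $\Lambda$ is longer than $n/20$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
The good grids form an open subset of $X$. Its $\mu$-measure tends to one as $n\to\infty$, uniformly in $k$.
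\end{lemma}

\begin{proof}
By periodicity, the centers in (G1) and (G2) can be confined to one compact set for all grids near a given one. As a function of the grid and the center, the number of points is upper semicontinuous for closed balls and lower semicontinuous for open balls. So (G1) and (G2) are open conditions. So are (G3) and (G4), which require that a compact set be avoided.

A ball of radius $R$ has $R^n$ times the covolume of $\Lambda$. We apply Theorem~\ref{theo:orw}, after rescaling, to the two balls in (G1) and to closed balls of half the volume of those in (G2). Thus (G1) and (G2) hold with probability at least $1-4\varepsilon'_n$. The expected number of points violating (G3) is $2n(\omega_d/\omega_n)(1-n^{-1/2})^{d/2}$, which tends to zero because $\omega_d/\omega_n=O(\sqrt n)$. The dual lattice is a random lattice of covolume $1/\omega_n$ with the invariant distribution. By Siegel's mean value theorem \cite{siegel}, the expected number of vectors violating (G4) is $\omega_n^2(n/20)^n\le(2\pi e/20)^n$, which also tends to zero.
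\end{proof}

\begin{lemma}\label{lem:count}
Let $\Lambda$ be good, let $W\subseteq\R^n$ be a subspace of codimension at most two, and let $o\in\R^n$ and $R\ge1$. Then at most $n^{O(1)}R^n$ points $x\in\Lambda\cap B(0,n^4)$ satisfy $|\proj_W(x-o)|\le R$.
\end{lemma}

\begin{proof}
The set $W^\perp\cap B(0,n^4)$ is covered by $n^{O(1)}$ balls of radius $n^{-1/2}$. So the points in question lie in $n^{O(1)}$ balls of radius $R(1+1/n)$. By a theorem of Rogers \cite{rogers}, a ball of radius $R'>1$ in $\R^n$ can be covered by $O(n^{5/2})(R')^n$ unit balls. By (G1), a unit ball contains at most $2n^4$ points of $\Lambda$.
\end{proof}

\section{$k$-aggregation Closure of Curved Covering Sets}\label{sec:closure}

We now work in the coordinates given by Theorem~\ref{theo:local}. Fix $k\le3^{n/2}$, and suppose that we are given:
\begin{itemize}
\item a good grid $\Lambda$;
\item a set $K=\{(y,nz)\mid z\ge g(y)\}$, where $g$ is closed and convex, and $\big|g(y)-|y|^2\big|\le1/n$ for $|y|\le n+2$;
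\item a set $O\supseteq K\cup B(0,n^4)$, which plays the role of the orthant.
\end{itemize}
We call $(\Lambda,K,O)$ a \emph{model}. Put $P_0:=K$ and, as in \eqref{eq:closure},
$$P_{r+1}:=\bigcap_{H^1,\dots,H^k\supseteq P_r}\conv(\Lambda\cap O\cap H^1\cap\dots\cap H^k).$$
Every $P_r$ contains $K\cap\Lambda$, and every inequality valid for $P_r$ is valid for $P_{r+1}$. Let $z_r$ and $z_I$ be the infima of $z$ over $P_r$ and over $K\cap\Lambda$. For $q\in\R^d$ define
$$w(x):=z-|y|^2,\qquad \ell_q(x):=z-2q\cdot y+|q|^2=w(x)+|y-q|^2 .$$
The inequalities $\ell_q\ge0$ describe the tangent half-spaces of the paraboloid $\{w\ge0\}$.

\begin{lemma}\label{lem:model}
Every model has the following properties.
\begin{enumerate}
\item[(a)] Let $|q|\le n$. If $x\in K$ and $\ell_q(x)\le2$, then $w(x)\ge-1/n$. In particular, $\ell_q\ge-1/n$ on $K$.
\item[(b)] For $0\le R\le2$, the set $K$ contains the ball of radius $R$ whose center has $y=0$ and $z=R^2+3/n$.
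\item[(c)] $|z_I-1|\le2/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The convex function $g(y)-2q\cdot y+|q|^2$ is at most $1/n$ at $q$, and it exceeds $2$ on the sphere $|y-q|=2$. Hence it exceeds $2$ outside that sphere. So $x$ has $|y|\le n+2$, which gives $w(x)\ge-1/n$. The last assertion follows from $\ell_q\ge w$.

(b) Points of this ball satisfy $|y|\le R$ and $z\ge R^2+1/n$.

(c) By (b) and (G2), $z_I\le\lambda_1^2+3/n\le1+2/\sqrt n$. Now let $x\in K\cap\Lambda$ have $z\le1$. By (a) with $q=0$, we have $z\ge|y|^2-1/n$. In particular $|z|\le1$, so (G3) gives $z\ge1-n^{-1/2}-1/n$.
\end{proof}

Theorem~\ref{theo:main} rests on two propositions. The first limits the progress of any sequence of cuts, and the second constructs cuts that match this limit.

\begin{proposition}\label{prop:upper}
There is an absolute constant $C_1$ such that every model satisfies $z_r\le r\psi+3/n$ for all $r\ge1$, where
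$$\psi:=\min\big\{k^{2/n}-1+50/\sqrt n,\ \ C_1\ln(2k)/n\big\}.$$
\end{proposition}

\begin{proposition}\label{prop:lower}
There is an absolute constant $C_2\ge1$ with the following property. Suppose that $0<\varphi\le2$ and $\frac12\le b<1$ satisfy
\begin{equation}\label{eq:hyp}
\varphi(1-b)\ge C_2\ln n/n\qquad\text{and}\qquad k\ge n^{C_2}(1+\varphi)^{n/2}.
\end{equation}
Then every model satisfies $z_r\ge\min\{z_I,\ r\varphi-1/n,\ b+\varphi-1/n\}$ for all $r\ge1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
First let $k\le3^{n/2}$, so that $\kappa=k^{2/n}-1\le2$. The good grids form an open set. By Theorem~\ref{theo:local} and Lemma~\ref{lem:good}, for all large $t$ the triple $(T_t(\Z^n),T_t(tQ),T_t(\R^n_+))$ is therefore a model with probability at least $1-\varepsilon_n$, where $\varepsilon_n\to0$ depends only on $n$. On this event $P_r=T_t(\A_k^r(tQ))$ and $\rho_{k,r}=z_r/z_I$. Both upper bounds follow from Proposition~\ref{prop:upper} and Lemma~\ref{lem:model}(c).

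For the lower bound in (i) we may assume that $\kappa>\Delta$. Take $\varphi:=\kappa-\Delta/2$ and $b:=1-\Delta/4$. Then
$$\varphi(1-b)\ge\frac{\ln^2n}{8n},\qquad (1+\varphi)^{n/2}\le k(1-\Delta/6)^{n/2}\le ke^{-n\Delta/12},$$
so \eqref{eq:hyp} holds. Also $b+\varphi-1/n\ge1+\Delta/4-1/n\ge z_I$. Proposition~\ref{prop:lower} now gives
$$\rho_{k,r}\ge\min\Big\{1,\ \frac{r\varphi-1/n}{1+2/\sqrt n}\Big\}\ge\min\{1,\ r(\kappa-\Delta)\}.$$

For the lower bound in (ii), take $\varphi:=\ln k/n$ and $b:=1/2$. Then $(1+\varphi)^{n/2}\le\sqrt k$, so \eqref{eq:hyp} holds when $k\ge n^{2C_2}$. We get $z_r\ge\min\{z_I,\ r\varphi/2,\ 1/2\}$, and the bound follows from $z_I\le2$.

Finally let $k>3^{n/2}$. Part (i), applied to $\lfloor3^{n/2}\rfloor$ rows, shows that one round is exact with probability at least $1-\varepsilon_n$. More rows can only shrink the closure. So $\rho_{k,r}=1$ for all $r$ on this event, and this value satisfies (i) and (ii) if $C\ge2$.
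\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

As is usual for rank lower bounds \cite{cch}, we exhibit a sequence of sets that survive successive rounds. Here they are concentric balls, whose squared radius drops by $\psi$ in each round.

\begin{lemma}\label{lem:ball}
If $P_j\supseteq B(o,R)$, where $|o|\le5n$ and $\psi\le R^2\le4$, then $P_{j+1}\supseteq B(o,s)$ with $s:=\sqrt{R^2-\psi}$.
\end{lemma}

\begin{proof}
We move the origin to $o$. This does not affect (G1), (G2) or (G4), and now $O\supseteq B(0,n)$. A half-space containing $P_j$ contains $\{x\mid u\cdot x\le R\}$ for some unit vector $u$. Let $u^1,\dots,u^k$ and $v$ be arbitrary unit vectors. It suffices to find
\begin{equation}\label{eq:survivor}
x\in\Lambda\cap B(0,n)\quad\text{with}\quad v\cdot x>s\quad\text{and}\quad u^i\cdot x\le R\ \text{ for all }i .
\end{equation}
Indeed, since $v$ is arbitrary, the convex hull of the finitely many points of $\Lambda\cap B(0,n)$ in the $k$ half-spaces then contains $B(0,s)$. We treat the two possible values of $\psi$ separately.

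\smallskip\noindent
\textbf{Case 1}: $\psi=k^{2/n}-1+50/\sqrt n$. Let $o':=(s+\eta)v$. By (G2), at least $\lambda^n/4$ grid points satisfy $|x-o'|<\lambda$. Those with $|v\cdot(x-o')|\ge\eta$ lie in one of the two balls $B(o'\pm\eta v,\lambda')$. By (G1) and \eqref{eq:lambda}, there are at most $\lambda^n/8$ of these. So at least $\lambda^n/8=kn^5/8$ grid points satisfy $s<v\cdot x<s+2\eta$ and
$$|x|^2=|x-o'|^2+2o'\cdot x-|o'|^2\le\lambda^2+(s+2\eta)^2 .$$
If such a point has $u^i\cdot x>R$, then
$$|x-Ru^i|^2<|x|^2-R^2\le\lambda^2+4s\eta+4\eta^2-\psi\le1,$$
because $4s\eta\le48/\sqrt n$ and $\lambda^2=k^{2/n}+O(\ln n/n)$. By (G1), each index $i$ excludes at most $2n^4$ of the points. Since $2kn^4<kn^5/8$, one of them satisfies \eqref{eq:survivor}.

\smallskip\noindent
\textbf{Case 2}: $\psi=C_1\ln(2k)/n$. We use a discrete Gaussian, following Banaszczyk \cite{banaszczyk}, and flatten it in the direction $v$. Write $x_\perp:=\proj_{v^\perp}x$, and put $m:=n/20$, $\alpha:=4\sqrt n/m$, $\beta:=4/m$ and
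$$\Gamma(x):=\exp\big(-\pi|x_\perp|^2/\alpha^2-\pi(v\cdot x)^2/\beta^2\big).$$
Let $L^*$ be the dual lattice. By Poisson summation, for every $o'\in\R^n$ the sum $\sum_{x\in\Lambda}\Gamma(x-o')$ lies between $(1-E)\alpha^d\beta/\omega_n$ and $(1+E)\alpha^d\beta/\omega_n$, where
$$E:=\sum_{\xi\in L^*\setminus\{0\}}\exp\big(-\pi\alpha^2|\xi_\perp|^2-\pi\beta^2(v\cdot\xi)^2\big).$$

To bound $E$, cover $L^*$ by the slabs $|v\cdot\xi-im/2|\le m/4$ with $i\in\Z$. By (G4), the projections $\xi_\perp$ of the vectors in one slab are at least $m/2$ apart. So at most one of them has length less than $m/4$, and by comparing volumes at most $(l+2)^n$ have length at most $(l+1)m/4$. The sum of $\exp(-\pi\alpha^2|\xi_\perp|^2)$ over those of length at least $m/4$ is thus at most $\sum_{l\ge1}(l+2)^ne^{-\pi nl^2}=o(1)$. In the slab $i=0$, the one remaining vector is $\xi=0$. In every other slab, $|v\cdot\xi|\ge|i|m/4$. Hence
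$$E\le o(1)+(1+o(1))\sum_{i\ne0}e^{-\pi i^2}\le\tfrac12 .$$

Let $o':=(s+\beta)v$, and choose $x\in\Lambda$ with probability proportional to $\Gamma(x-o')$. For a unit vector $u\perp v$ and $h>0$, completing the square gives
$$\mathbb E\,e^{2\pi h\,u\cdot x/\alpha^2}=e^{\pi h^2/\alpha^2}\,\frac{\sum_{x'\in\Lambda}\Gamma(x'-o'-hu)}{\sum_{x'\in\Lambda}\Gamma(x'-o')}\le3e^{\pi h^2/\alpha^2}.$$
So $\Pr(u\cdot x\ge h)\le3e^{-\pi h^2/\alpha^2}$. In the same way, $\Pr(|v\cdot(x-o')|\ge\beta)\le6e^{-\pi}<1/3$.

Put $h:=\alpha\sqrt{\ln(12k)/\pi}$. The probability that $u^i_\perp\cdot x>h|u^i_\perp|$ for some $i$ is at most $1/4$. The probability that some coordinate of $x_\perp$, in a fixed orthonormal basis of $v^\perp$, exceeds $1$ in absolute value is at most $6ne^{-\pi/\alpha^2}=o(1)$. So some grid point $x$ avoids all these events. It satisfies $|x|\le n$ and $s<v\cdot x<s+2\beta$. By the Cauchy--Schwarz inequality,
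$$u^i\cdot x\le|u^i\cdot v|(s+2\beta)+|u^i_\perp|h\le\sqrt{(s+2\beta)^2+h^2}.$$
Since $4s\beta+4\beta^2+h^2=O(\ln(2k)/n)$, the right-hand side is at most $R$ when $C_1$ is large enough. This gives \eqref{eq:survivor}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If $r\psi>4$, the bound follows from $z_r\le z_I\le2$. Otherwise take the ball of Lemma~\ref{lem:model}(b) with $R^2=r\psi$, and apply Lemma~\ref{lem:ball} $r$ times. The center of the ball belongs to $P_r$, and it has $z=r\psi+3/n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\sigma$ denote the uniform probability measure on the unit sphere of $\R^N$, for $N\ge2$. A cap of angular radius $\theta\le\pi/2$ has measure $\int_0^\theta\sin^{N-2}s\,ds\big/\int_0^\pi\sin^{N-2}s\,ds$. Hence
\begin{equation}\label{eq:cap}
\frac{\sin^{N-1}\theta}{\pi N}\le\sigma(\text{cap})\le\sin^{N-1}\theta .
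\end{equation}
For the lower bound, insert a factor $\cos s$ in the first integral. For the upper bound, substitute $\sin s=\sin\theta\sin s'$. We also use the following elementary fact: if $|y-y'|\le R<|y|$, then the angle between $y'$ and $y$ is at most $\arcsin(R/|y|)$.

Call an inequality \emph{correct} if it holds on $K\cap\Lambda$. The next lemma derives a correct inequality in one round from correct inequalities that are shallower by $\varphi$. The difficulty is that some of the nearby shallower inequalities may be incorrect, and we have to avoid them.

\begin{lemma}\label{lem:step}
Let $\varphi$ and $b$ be as in Proposition~\ref{prop:lower}, with $C_2$ sufficiently large. Let $|q|\le n-2$ and $\delta\le b-1/n$, and suppose that $\ell_q\ge\delta+\varphi$ is correct. Then there is a system of at most $k$ inequalities such that:
\begin{enumerate}
\item[(a)] each one is valid for $K$, or is a correct inequality $\ell_{q'}\ge\delta$ with $|q'-q|=\sqrt\varphi$;
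\item[(b)] every point of $\Lambda$ that satisfies the system also satisfies $\ell_q\ge\delta+\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x=(y,nz)$ write $\tilde y:=y-q$, so that
\begin{equation}\label{eq:shift}
\ell_{q+v}(x)=\ell_q(x)-2v\cdot\tilde y+|v|^2\qquad(v\in\R^d).
\end{equation}
Call $x\in\Lambda$ a \emph{target} if $\ell_q(x)<\delta+\varphi$. We have to cut off all targets, and we do so with three groups of inequalities.

The first group consists of the $2d$ inequalities $\ell_{q\pm e^i}\ge-1$, which are valid for $K$ by Lemma~\ref{lem:model}(a). By \eqref{eq:shift}, a target that satisfies them has $2|\tilde y_i|\le\ell_q(x)+2\le5$ for every $i$. Hence it has $|y|\le2n$ and $|z|\le6n^2$, and so it lies in $B(0,n^4)$. From now on we consider only these targets. By Lemma~\ref{lem:count} with $W=\R^n$, there are fewer than $e^{n^2}$ of them.

The second group handles the targets with $|\tilde y|^2\le1+\varphi$. By Lemma~\ref{lem:count} with $W=\R^d\times\{0\}$, there are at most $n^{O(1)}(1+\varphi)^{n/2}$ of them. None lies in $K$, because $\ell_q\ge\delta+\varphi$ is correct. We separate each of them from $K$ by an inequality of its own.

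The third group handles the targets with $|\tilde y|^2>1+\varphi$. For unit vectors $u,v\in\R^d$, let $I(u)$ denote the inequality $\ell_{q+\sqrt\varphi\,u}\ge\delta$, and let
$$D(v):=\big\{u\in\R^d\ \big|\ |u|=1,\ u\cdot v\ge\sqrt{\varphi/(1+\varphi)}\big\}.$$
By \eqref{eq:cap},
\begin{equation}\label{eq:sigma0}
\sigma(D(v))\ge\sigma_0:=\frac{(1+\varphi)^{-(d-1)/2}}{\pi d}.
\end{equation}
If $x$ is such a target and $u\in D(\tilde y/|\tilde y|)$, then $u\cdot\tilde y\ge\sqrt\varphi$. By \eqref{eq:shift}, $x$ then violates $I(u)$.

\begin{claim}\label{claim:half}
For every unit vector $v$, the set of $u\in D(v)$ for which $I(u)$ is correct has measure at least $\sigma(D(v))/2$.
\end{claim}

\begin{cpf}
For $x\in K\cap\Lambda$, let $U(x)$ be the set of unit vectors $u$ such that $x$ violates $I(u)$. We show that
\begin{equation}\label{eq:union}
\sum_{x\in K\cap\Lambda}\frac{\sigma(U(x)\cap D(v))}{\sigma(D(v))}\le\frac12 .
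\end{equation}
Only points with $U(x)\ne\emptyset$ matter. For such a point, Lemma~\ref{lem:model}(a) gives $w(x)\ge-1/n$. So $\xi:=\delta-w(x)$ lies in $(0,b]$, and
$$U(x)=\big\{u\ \big|\ |\tilde y-\sqrt\varphi\,u|^2<\xi\big\}.$$
It follows that $|\tilde y|\le3$ and $|w(x)|\le1$, and hence $x\in B(0,n^4)$. Since $\ell_q\ge\delta+\varphi$ is correct, we also have
\begin{equation}\label{eq:far}
|\tilde y|^2=\ell_q(x)-w(x)\ge\xi+\varphi .
\end{equation}
Let $R(x)$ be the length of the projection of $\tilde y$ onto $v^\perp\subseteq\R^d$. By Lemma~\ref{lem:count} with $W=v^\perp\times\{0\}$, for each $R\ge1$ at most $n^{O(1)}R^n$ of our points have $R(x)\le R$.

First consider the $n^{O(1)}$ points with $R(x)\le1$. By \eqref{eq:far}, the set $U(x)$ lies in a cap whose angular radius $\theta$ satisfies $\sin^2\theta=\xi/|\tilde y|^2\le b/(b+\varphi)$. By \eqref{eq:cap} and \eqref{eq:sigma0}, the corresponding term of \eqref{eq:union} is at most
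$$\pi d\Big(\frac{b(1+\varphi)}{b+\varphi}\Big)^{\frac{d-1}2}=\pi d\Big(1-\frac{\varphi(1-b)}{b+\varphi}\Big)^{\frac{d-1}2}\le\pi d\,e^{-(d-1)\varphi(1-b)/6}.$$
By \eqref{eq:hyp}, these terms add up to at most $1/4$ when $C_2$ is large.

Next consider a point with $1<R(x)\le3$. If $u$ is uniform in $D(v)$, then the direction of $\proj_{v^\perp}u$ is uniform on the unit sphere of $v^\perp$. If $u\in U(x)$, this direction makes an angle of at most $\arcsin(\sqrt b/R(x))$ with $\proj_{v^\perp}\tilde y$. By \eqref{eq:cap} with $N=d-1$, the term of $x$ is at most $(\sqrt b/R(x))^{n-3}$. Cover $(1,3]$ by at most $2n$ intervals $(R,(1+1/n)R]$ with $1\le R\le3$. The points with $R(x)$ in one such interval contribute at most
$$n^{O(1)}R^n\big(\sqrt b/R\big)^{n-3}\le n^{O(1)}e^{-(n-3)(1-b)/2}.$$
Since $\varphi\le2$, \eqref{eq:hyp} gives $1-b\ge C_2\ln n/(2n)$. So these terms also add up to at most $1/4$ when $C_2$ is large.
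\end{cpf}

Draw $\lceil2n^2/\sigma_0\rceil$ independent uniform unit vectors $u$, and keep the inequalities $I(u)$ that are correct. By Claim~\ref{claim:half}, a given target of the third kind satisfies all the kept inequalities with probability at most $(1-\sigma_0/2)^{2n^2/\sigma_0}\le e^{-n^2}$. There are fewer than $e^{n^2}$ such targets, so some outcome cuts off all of them. Its kept inequalities form the third group.

In total we have used $n^{O(1)}(1+\varphi)^{n/2}$ inequalities. The implied constants do not depend on $C_2$, so by \eqref{eq:hyp} this number is at most $k$ when $C_2$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\delta^*:=\min\{z_I,\ r\varphi-1/n,\ b+\varphi-1/n\}$, and let $r'$ be the least positive integer with $\delta^*-r'\varphi\le-1/n$. Then $r'\le r$ and $r'\le1/\varphi+2$. Since $1/n\le\varphi\le2$, we have $r'\sqrt\varphi\le n-2$. Put $\delta_j:=\delta^*-(r'-j)\varphi$. We prove the following by induction on $j=0,\dots,r'$:
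\begin{quote}
every correct inequality $\ell_q\ge\delta_j$ with $|q|\le(r'-j)\sqrt\varphi$ is valid for $P_j$.
\end{quote}
For $j=0$ this follows from $\delta_0\le-1/n$ and Lemma~\ref{lem:model}(a). For $j\ge1$ we apply Lemma~\ref{lem:step} with $\delta=\delta_{j-1}$, which is at most $\delta^*-\varphi\le b-1/n$. Each inequality of the resulting system is valid for $P_{j-1}$, either because it is valid for $K$ or by the inductive hypothesis. Hence $\ell_q\ge\delta_j$ is valid for $P_j$.

Finally, $\ell_0=z$, and $z\ge\delta^*$ is correct because $\delta^*\le z_I$. The case $j=r'$ gives $z_r\ge z_{r'}\ge\delta^*$.
\end{proof}

\section{Conclusion}

For a curved random objective on a large dilate of a covering set in high dimension, each round of $k$-aggregation cuts closes about $k^{2/n}-1$ of the original gap until the integer optimum is reached. The formula depends neither on the covering set nor on the density of the objective. The upper bounds apply to every cutting-plane method that derives each cut from at most $k$ valid rows together with non-negativity and integrality.

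Three questions remain open. Our use of Ratner's theorem gives no bound on how large $t$ must be. The leading constant is determined only when $\ln k$ grows faster than $\sqrt n\ln n$, although we expect the same formula for all superpolynomial $k$. For $k<n^C$ we prove only an upper bound on the fraction of the gap closed.

\end{document}
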